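\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Prof}{\boldsymbol{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Liq}{\textsc{Liquid}}
\newcommand{\minsum}{\textsc{MinSum}}
\newcommand{\minmax}{\textsc{MinMax}}
\newcommand{\reach}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Gibbard--Satterthwaite theorem for\\ multi-agent ranked delegations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smart voting, each agent ranks several delegations, which may be functions of many other votes, and adds a backup vote. An unravelling procedure then selects one entry from each ballot. We determine when such a procedure can be Pareto optimal, strategyproof (no agent obtains a higher-ranked entry by misreporting) and cast-monotonic (voting directly for an alternative never turns any vote away from it). We consider every finite set of alternatives and every delegation language that includes single-agent delegation, with rankings of unrestricted length. If the language contains any further function, of arity $r$, then the three axioms are incompatible for $r+2$ or more agents, even for randomised procedures. In the remaining case, ranked liquid democracy, the deterministic procedures satisfying them are exactly the serial dictatorships. We also identify the languages in which the first two axioms are compatible, and those in which all three become compatible once Pareto optimality is weakened to unanimity.
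\end{abstract}

\section{Introduction}

Liquid democracy lets a voter hand her vote to someone she trusts, who may pass it on in turn. When the delegations form a cycle, somebody's wish has to be set aside. In the \emph{smart voting} model of Colley, Grandi and Novaro \cite{cgn20,cgn22}, voters prepare for this by submitting a ranked list of delegations followed by a backup vote. A delegation may involve several agents, as in ``vote with the majority of my three colleagues''. An \emph{unravelling procedure} selects one entry from each list in such a way that all votes can be computed.

Unravelling procedures are judged by how highly the agents rank the selected entries, which is meaningful only if the rankings are sincere. An agent has two reasons not to be. If she wants to delegate, she may alter her list so that the burden of breaking a cycle falls on someone else. If she supports an alternative, she may serve it better with a contrived ballot than with a direct vote. Colley et al.\ \cite{cgn22} exclude one manipulation of the first kind by forbidding repeated entries. They prove that two of their procedures resist the second kind on single-agent delegations with abstention as the backup, and they leave the general study of manipulation open.

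In this paper we find all delegation languages, and all deterministic procedures, that are Pareto optimal and immune to both kinds of manipulation. For large enough electorates, the language must be that of liquid democracy, where a delegation copies one other vote. The procedure must fix an order of the agents in advance and give each of them, in turn, her best entry that does not close a cycle. As in the Gibbard--Satterthwaite theorem \cite{gibbard73,satterthwaite75}, efficiency and incentives force a form of dictatorship. Here it concerns only whose delegation is honoured, and the order can be drawn by lot.

\subsection{Our contribution}

In Section~\ref{sec:model} we recall the model and define the axioms and the priority procedures. Throughout, the set of alternatives is finite, every language contains single-agent delegation, and ballots may have any length.

In Section~\ref{sec:multi} we show that a language admits strategyproof and Pareto optimal procedures for all electorates if and only if none of its functions can be evaluated before all its inputs are known (Theorem~\ref{thm:languages}). On binary issues this excludes disjunctions, conjunctions and majorities. For each excluded language, every strategyproof procedure, even a randomised one, misses on some profile a Pareto improvement for linearly many agents in expectation.

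In Section~\ref{sec:liquid} we turn to ranked liquid democracy. We prove that a deterministic, strategyproof and Pareto optimal procedure is a priority procedure as soon as third parties cannot influence how a cycle of length two is broken (Theorem~\ref{thm:liquid}). Only manipulations by single agents are used.

In Section~\ref{sec:participation} we add cast-monotonicity. It eliminates the remaining languages and implies the condition on cycles of length two, which gives our main result (Theorem~\ref{thm:main}). We then weaken Pareto optimality to unanimity. All monotone delegations become possible on binary issues, whereas with three or more alternatives only liquid democracy remains (Theorem~\ref{thm:unanimous}). Section~\ref{sec:conc} concludes.

\subsection{Related work}

\paragraph{Multi-agent delegations.}
Colley et al.\ \cite{cgn22} define four greedy procedures and two optimal ones, $\minsum$ and $\minmax$, which minimise the sum and the maximum of the ranks used. Tyrovolas, Constantinescu and Elkind \cite{tce24} classify the monotone Boolean languages for which the optimal procedures are tractable. They also introduce cast-monotonicity, a variant of the participation axiom, and establish it for $\minsum$ on single-agent delegations. Both papers observe that negated delegations reward insincere votes. Their hardness results concern particular procedures. Our impossibility results hold for all procedures and need no complexity assumption.

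\paragraph{Ranked delegations.}
Kotsialou and Riley \cite{kr20} introduced cast- and guru-participation, and Behrens and Swierczek \cite{bs15} proved an impossibility result for a related set of requirements. In a model without backup votes, Brill et al.\ \cite{brill22} characterise depth-first and breadth-first delegation within the class of sequence rules. They also show that minimum-cost branchings with priority tie-breaking satisfy guru-participation and copy-robustness. Utke and Schmidt-Kraepelin \cite{us23} prove that confluence, anonymity and copy-robustness are incompatible unless votes can be split. As in the work of Kavitha et al.\ \cite{kavitha20}, our agents compare unravellings by the rank of their own entry. Equilibria of delegation games have been studied in other models \cite{bgl19,egp19,brill26}. We are not aware of an earlier characterisation of the procedures under which ranking one's delegations sincerely is a dominant strategy.

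\paragraph{Allocation without money.}
Serial dictatorship is a classical mechanism. Its characterisation in house allocation \cite{svensson99}, like those of broader classes \cite{papai00,pu17}, assumes group strategyproofness or non-bossiness (an agent cannot affect others without affecting herself). Root and Ahn \cite{rootahn} describe all efficient and strategyproof two-agent mechanisms under arbitrary constraints, and treat more agents through group strategyproofness. Our Lemma~\ref{lem:pair} is an instance of their two-agent principle, but our passage to $n$ agents assumes neither of these stronger conditions. We use the standard tool of option sets \cite{bp90}, which we call menus, and Gibbard's notion of strategyproofness for lotteries \cite{gibbard77}.

\section{Smart voting}\label{sec:model}

\subsection{Smart ballots}

A set $\N=\{1,\dots,n\}$ of agents decides on an issue with a finite domain $\Dom$ of at least two alternatives. A \emph{language} $\Gamma$ is a set of functions $F:\Dom^r\to\Dom$, of any arities $r\ge1$, that contains the identity $id$. We assume that each function depends on all of its arguments. The language of ranked liquid democracy is $\Liq=\{id\}$.

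A \emph{delegation} of agent $a$ has the form $F(b_1,\dots,b_r)$, where $F\in\Gamma$ and the \emph{delegates} $b_1,\dots,b_r$ are distinct agents other than $a$. We identify delegations that define the same function of the votes, and write $b$ for $id(b)$.

\begin{definition}[Smart ballot]
A \emph{ballot} of agent $a$ is a list $B_a=(o_1>\dots>o_k>x)$ of $k\ge0$ distinct delegations followed by a \emph{backup vote} $x\in\Dom$. The items of the list are its \emph{entries}. The ballot $(x)$ is a \emph{direct vote}.
\end{definition}

A \emph{profile} is a vector $\Prof=(B_1,\dots,B_n)$ of ballots, and $\Prof_{-a}$ omits the ballot of $a$.

\subsection{Unravelling procedures}

A \emph{certificate} $\omega$ selects an entry $\omega_a$ from each ballot. We record the entry itself rather than its position, since we will compare different ballots of the same agent. An agent is \emph{overridden} if she does not receive her first entry.

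\begin{definition}[Consistent certificate]
A certificate $\omega$ is \emph{consistent} if the agents can be ordered, and given votes one after another, so that each $\omega_a$ is either an alternative or a delegation that takes the same value on all completions of the votes given before $a$. This alternative or value is the vote of $a$.
\end{definition}

The votes do not depend on the ordering \cite[Proposition~1]{cgn22}. The \emph{graph} of $\omega$ has an arc from each agent $a$ to each delegate of $\omega_a$. A certificate with an acyclic graph is consistent. The converse may fail, because $b\vee c$ is known as soon as $b$ has voted $1$.

For fixed $\Gamma$ and $n$, a \emph{deterministic procedure} $\U$ maps every profile to a consistent certificate. A \emph{randomised procedure} maps it to a probability distribution over consistent certificates. Unless we say otherwise, procedures may be randomised. A language \emph{admits} a set of axioms if for every $n$ some procedure satisfies them all.

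\subsection{Efficiency and incentive axioms}

A certificate \emph{dominates} another if it gives every agent an entry at least as high in her ballot, and some agent a higher one.

\begin{definition}[Efficiency]
A procedure is \emph{Pareto optimal} if it never returns a certificate dominated by a consistent certificate. It is \emph{unanimous} if it gives all agents their first entries whenever this is consistent.
\end{definition}

Pareto optimality implies unanimity. The \emph{waste} of $\omega$ is the largest number of agents who receive a higher entry in a single consistent certificate dominating $\omega$. It is $0$ if there is no such certificate.

\begin{definition}[Strategyproofness]
A procedure $\U$ is \emph{strategyproof} if for every profile $\Prof$, agent $a$, ballot $B'_a$ and initial segment $S$ of $B_a$,
\[
\Pr[\U(\Prof)_a\in S]\ \ge\ \Pr[\U(\Prof_{-a},B'_a)_a\in S].
\]
\end{definition}

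For deterministic procedures, this says that no misreport gives an agent an entry that she ranks higher. We will often use the following consequence, obtained by applying the definition in both directions: \emph{an agent's probability of being overridden stays the same if she changes her ballot but keeps its first entry.}

\begin{example}\label{ex:padding}
Let $B_a=(b>0)$, $B_b=(a>1)$ and $B_c=(a>b>0)$. The greedy procedures of \cite{cgn22} repeatedly look for the first position in the ballots at which a new vote can be determined. Here they find the backup votes of both $a$ and $b$ in the second position, and each of them overrides $a$ with probability at least $1/2$. If $a$ reports $(b>c>0)$, only $b$ can be settled in the second position, and $a$ receives her first entry for certain. The same report succeeds against $\minsum$ if the original tie is broken against $a$.
\end{example}

\begin{definition}[Cast-monotonicity]
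A procedure is \emph{cast-monotonic} if for every profile $\Prof$, agents $a,b$ and alternative $x$, the probability that $b$ votes $x$ does not decrease when $B_a$ is replaced by the direct vote $(x)$.
\end{definition}

For a deterministic procedure on a binary issue, this is cast-participation \cite{kr20,cgn22,tce24} with respect to every monotone voting rule, anonymous or not: if some ballot of $a$ makes $x$ win, then so does her direct vote for $x$. Indeed, our axiom implies this property, and the converse follows from the rules that return the vote of one agent.

\subsection{Priority unravellings}

The \emph{priority procedure} associated with a linear order of the agents is the serial dictatorship in Algorithm~\ref{alg:priority}. It is well defined because a backup vote adds no arcs, and it needs only one graph search per entry.

\begin{algorithm}[h]
\caption{Priority procedure}\label{alg:priority}
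\begin{algorithmic}[1]
\State $G:=$ the graph on $\N$ without arcs
\For{each agent $a$, in the given order}
\State $\omega_a:=$ the first entry of $B_a$ whose arcs leave $G$ acyclic
\State add the arcs of $\omega_a$ to $G$
\EndFor
\State \Return $\omega$
\end{algorithmic}
\end{algorithm}

\subsection{Language restrictions}

A \emph{section} of $F$ is a unary function obtained by fixing all arguments of $F$ but one.

\begin{definition}[Exhaustive language]
A function is \emph{exhaustive} if none of its sections is constant. A language is exhaustive if all of its functions are.
\end{definition}

Equivalently, the value of an exhaustive function is never determined by an incomplete input. In an exhaustive language, a certificate is therefore consistent exactly when its graph is acyclic. On a binary domain, flipping any argument of an exhaustive function flips its value, so these are the parity functions and their negations.

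\begin{proposition}\label{prop:priority}
Priority procedures are strategyproof in every language, and Pareto optimal in every exhaustive language.
\end{proposition}
\begin{proof}
The set of entries that leave $G$ acyclic at the turn of $a$ does not depend on $B_a$, and she receives her best entry in this set. This proves strategyproofness. Suppose that the language is exhaustive and that a consistent $\omega'$ dominates the output $\omega$. Let $a$ be the first agent in the order with $\omega'_a\ne\omega_a$. The graph of $\omega'$ is acyclic, so the higher entry $\omega'_a$ was available at her turn, a contradiction.
\end{proof}

All other functions share a simple pattern.

\begin{lemma}\label{lem:g}
If $F\in\Gamma$ is not exhaustive, then by fixing all but two of its arguments one can obtain a function $g$ for which there are $\alpha,\alpha',\beta'\in\Dom$ such that $g(\alpha,\cdot)$ is constant, while $g(\alpha',\cdot)$ and $g(\cdot,\beta')$ are not.
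\end{lemma}
\begin{proof}
Some argument of $F$ has a constant section. Since $F$ depends on this argument, it also has a non-constant section. Pass from the first to the second by changing the other arguments one at a time. At some step, changing one argument from a value $\alpha$ to a value $\alpha'$ turns a constant section into a non-constant one. This defines $g$. Let $\beta'$ be a value on which $g(\alpha,\cdot)$ and $g(\alpha',\cdot)$ differ.
\end{proof}

\section{Strategyproofness for multi-agent delegations}\label{sec:multi}

In this section we prove that exhaustiveness is necessary in Proposition~\ref{prop:priority}, whichever procedure is used.

\subsection{Incompatibility with Pareto optimality}

Fix a non-exhaustive $F\in\Gamma$ of arity $r$, and take $g,\alpha,\alpha',\beta'$ from Lemma~\ref{lem:g}. We let $r-2$ \emph{helpers} vote directly for the values that were fixed to obtain $g$. We write $g(i,j)$ for the delegation that applies $F$ to $i$, $j$ and the helpers in the corresponding positions.

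We divide the other agents into \emph{blocks} of four, and those left over vote directly. A \emph{gadget} is a choice of ballots for a block that mention only its own members and the helpers. When each block holds a gadget, a certificate is consistent if and only if it is consistent on each block together with the helpers. We call a block \emph{wasteful} if its part of the certificate is dominated by another such consistent part.

\begin{lemma}\label{lem:gadget}
There is a finite list of gadgets with the following property. Fix a strategyproof procedure, and gadgets for all blocks but one. If the gadget of the remaining block is drawn uniformly from the list, then this block is wasteful with probability at least $1/7$.
\end{lemma}
\begin{proof}
\emph{Case 1: $g(\cdot,\alpha')$ is not constant.} One agent of the block votes directly. We number the others modulo $3$. For a set $S$ of these three agents, let $G_S$ be the gadget with
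\[
B_i=(g(i+1,i+2)>z_i),\qquad z_i=\begin{cases}\alpha&\text{if }i\in S,\\ \alpha'&\text{otherwise.}\end{cases}
\]
A certificate is described by the set $O$ of overridden agents. The set $O=\emptyset$ is inconsistent. So is $O=\{i\}$ for $i\notin S$, since the other two agents are left with the non-constant functions $g(\alpha',\cdot)$ and $g(\cdot,\alpha')$. For $i\in S$ the set $O=\{i\}$ is consistent: the vote $\alpha$ determines the vote of $i-1$, after which both inputs of $i+1$ are known.

Let $p_i$ be the probability that $i\in O$ at $G_\emptyset$. There $|O|\ge2$, so $p_1+p_2+p_3\ge2$. Let $w_i$ be the probability that the block is wasteful at $G_{\{i\}}$. By strategyproofness, $i$ is overridden at $G_{\{i\}}$ with probability $p_i$. If another agent $k$ is overridden together with her, the block is wasteful. Hence $k$ is overridden at $G_{\{i\}}$ with probability at most $1-p_i+w_i$, and by strategyproofness the same bound holds at $G_{\{i,k\}}$. At $G_{\{i,k\}}$ every consistent $O$ contains $i$ or $k$, so
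\[
1\le(1-p_i+w_i)+(1-p_k+w_k).
\]
Summing over the three pairs gives $w_1+w_2+w_3\ge p_1+p_2+p_3-3/2\ge1/2$. The list $G_{\{1\}},G_{\{2\}},G_{\{3\}}$ thus yields probability at least $1/6$.

\emph{Case 2: $g(\cdot,\alpha')$ is constant.} Write $\beta=\alpha'$ when this value is used as a second argument, and call the four agents $i,j,k,l$. Consider the gadgets in Table~\ref{tab:gadgets}. Let $G_4,G_5,G_6$ be the images of $G_1,G_2,G_3$ under the exchange of $i$ with $j$ and of $k$ with $l$, which leaves $G_0$ unchanged. Let $w_t$ be the probability that the block is wasteful at $G_t$.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
&$B_i$&$B_j$&$B_k$&$B_l$\\
\midrule
$G_0$&$(j>\alpha)$&$(i>\alpha)$&$(j>\beta)$&$(i>\beta)$\\
$G_1$&$(j>\alpha)$&$(g(i,k)>i>\alpha)$&$(j>\beta)$&$(i>\beta)$\\
$G_2$&$(j>\alpha')$&$(g(i,k)>\alpha)$&$(j>\beta)$&$(i>\beta)$\\
$G_3$&$(j>\alpha)$&$(g(i,k)>\alpha)$&$(j>\beta')$&$(i>\beta)$\\
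$G_*$&$(j>\alpha)$&$(g(i,k)>\alpha)$&$(j>\beta)$&$(i>\beta)$\\
\bottomrule
\end{tabular}
\caption{The gadgets for Case 2 of Lemma~\ref{lem:gadget}.}\label{tab:gadgets}
\end{table}

We claim that at $G_2$ the block is wasteful whenever $i$ is overridden. If $j$ is overridden too, then $i$ can be given her first entry. If not, then $k$ must be settled before $j$, since $g(\alpha',\cdot)$ is not constant. So $k$ is overridden and votes $\beta$. This alone determines the vote of $j$, and again $i$ can be given her first entry. Exchanging the roles of the two arguments shows that at $G_3$ the block is wasteful whenever $k$ is overridden.

By strategyproofness, $i$ and $k$ are overridden at $G_*$ with probabilities at most $w_2$ and $w_3$. Agent $j$ can receive $g(i,k)$ only if one of them is overridden. She therefore receives it with probability at most $w_2+w_3$ at $G_*$, and hence also at $G_1$. If she receives the entry $i$ at $G_1$, then $i$ is overridden and votes $\alpha$, so $j$ could be given $g(i,k)$ and the block is wasteful. Thus at $G_1$ she receives one of her first two entries with probability at most $w_1+w_2+w_3$.

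Since $j$ could report $(i>\alpha)$ instead, she receives $i$ at $G_0$ with probability at most $w_1+w_2+w_3$. Likewise, $i$ receives $j$ at $G_0$ with probability at most $w_4+w_5+w_6$. When neither happens, both are overridden and the block is wasteful. Hence $w_0+\dots+w_6\ge1$, and the list $G_0,\dots,G_6$ has the required property.
\end{proof}

Lemma~\ref{lem:gadget} and Proposition~\ref{prop:priority} yield our first classification.

\begin{theorem}\label{thm:languages}
A language admits strategyproofness and Pareto optimality if and only if it is exhaustive. If it contains a non-exhaustive function of arity $r$ and $n\ge r+2$, then for every strategyproof procedure, deterministic or randomised, there is a profile on which the expected waste is at least $\frac17\lfloor (n-r+2)/4\rfloor$.
\end{theorem}
\begin{proof}
The positive part is Proposition~\ref{prop:priority}. For the rest, form $m=\lfloor(n-r+2)/4\rfloor\ge1$ blocks and draw their gadgets independently and uniformly from the list of Lemma~\ref{lem:gadget}. The expected number of wasteful blocks is at least $m/7$, so the same holds for some fixed profile. All wasteful blocks can be improved at once, so their number is a lower bound on the waste.
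\end{proof}

\subsection{The price of strategyproofness}

For monotone Boolean delegations, we can also compare a strategyproof procedure with the optimum of $\minsum$.

\begin{proposition}\label{prop:price}
Let $\Dom=\{0,1\}$, let $\Gamma$ contain a monotone function of arity $r\ge2$, and let $n\ge r+1$. Every strategyproof procedure overrides at least $(n-r+1)/4$ agents in expectation on some profile where overriding a single agent suffices.
\end{proposition}
\begin{proof}
The function is not exhaustive. The function $g$ of Lemma~\ref{lem:g} is monotone and depends on both arguments, so it is a disjunction or a conjunction. By symmetry we assume the former. Place the $m=n-r+2$ agents other than the helpers on a ring. In the profile $\Prof^S$, agent $i$ submits $(g(i-1,i+1)>z_i)$, with $z_i=1$ exactly when $i\in S$.

Overriding just one member of $S$ is consistent. If the set $O$ of overridden agents avoids $S$, then all votes on the ring are $0$, and an agent outside $O$ must be settled after both her neighbours. In this case $|O|\ge m/2$.

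Let $E$ be the largest expectation of $|O|$ over the profiles $\Prof^S$ with $|S|\in\{1,2\}$. Let $q_{ik}$ be the probability that $i\in O$ at $\Prof^{\{k\}}$, for $i\ne k$. By strategyproofness this is also the probability that $i\in O$ at $\Prof^{\{i,k\}}$. Markov's inequality at the latter profile gives $1\le q_{ik}+q_{ki}+2E/m$. Since $\sum_{i\ne k}q_{ik}\le E$ for each $k$, averaging over all pairs gives $1\le 2E/(m-1)+2E/m$. Hence $E\ge(m-1)/4$.
\end{proof}

\section{Strategyproofness for liquid democracy}\label{sec:liquid}

Throughout this section the language is $\Liq$, and $\U$ is a deterministic, strategyproof and Pareto optimal procedure. We fix an arbitrary alternative $z$ to serve as a backup vote.

We write $s\reach t$ in a certificate if its graph has a path from $s$ to $t$, possibly of length zero. If $t\not\reach a$, then giving $a$ the entry $t$ creates no cycle. Pareto optimality therefore implies:
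\begin{equation}\label{eq:po}
\text{if $a$ ranks an agent $t$ above $\U(\Prof)_a$, then $t\reach a$ in $\U(\Prof)$.}
\end{equation}
The \emph{menu} $M_a(\Prof_{-a})$ is the set of entries that $a$ receives for some ballot of hers when the others submit $\Prof_{-a}$. By strategyproofness, $a$ always receives the first entry of her ballot that lies in her menu.

\subsection{Cycles of length two}

Two agents form a \emph{mutual pair} if each is the first entry of the other.

\begin{lemma}\label{lem:pair}
In a mutual pair, exactly one agent receives her first entry. The identity of this agent, the \emph{winner}, does not depend on the lower entries of the two ballots.
\end{lemma}
\begin{proof}
Let $a,b$ be the pair. They cannot both receive their first entries. If neither does, then \eqref{eq:po} gives $a\reach b$ and $b\reach a$, which is a cycle. Agent $a$ wins exactly when $b\in M_a(\Prof_{-a})$, so her lower entries are irrelevant. The same holds for $b$.
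\end{proof}

The winner may still depend on the ballots of third parties. The next condition excludes this.

\begin{definition}[Pairwise independence]
A deterministic procedure is \emph{pairwise independent} if, whenever $B_a=(b>x)$ and $B_b=(a>y)$ with $x,y\in\Dom$, the entries given to $a$ and $b$ do not depend on the other ballots.
\end{definition}

If $\U$ is pairwise independent, then by Lemma~\ref{lem:pair} any two agents have the same winner in all profiles where they form a mutual pair. We write $a\succ b$ if $a$ wins against $b$.

\begin{lemma}\label{lem:order}
If $\U$ is pairwise independent, then $\succ$ is a linear order. Moreover, if $a\succ b$ and the first entry of $B_a$ is $b$, then $a\notin M_b(\Prof_{-b})$.
\end{lemma}
\begin{proof}
For the second claim, $b$ would otherwise win against $a$ by ranking her first. For the first, it suffices to exclude $a\succ b\succ c\succ a$. Consider a profile with
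\[
B_a=(c>b>z),\qquad B_b=(a>c>z),\qquad B_c=(b>a>z).
\]
Since $b$ ranks $a$ first and $a\succ b$, agent $a$ would obtain $b$ by ranking her first. So $b$ is in the menu of $a$. In the same way, $c$ is in the menu of $b$, and $a$ is in the menu of $c$. All three agents thus receive a delegation within $\{a,b,c\}$, which creates a cycle.
\end{proof}

\subsection{Changing one ballot in a priority procedure}

Let $\pi$ be the priority procedure for the order $1,\dots,n$. We say that an agent $t\ne s$ is \emph{blocked for} $s$ in $\Prof$ if $\pi(\Prof)$ has a path from $t$ to $s$ on which all agents other than $s$ are smaller than $s$. This depends only on the ballots of the agents smaller than $s$, and $\pi(\Prof)_s$ is the first entry of $B_s$ that is not blocked for $s$.

\begin{lemma}\label{lem:redirect}
Let $\Prof'$ differ from $\Prof$ only in the ballot of agent $a$.
\begin{enumerate}
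\item[(i)] If the first entry of $B'_a$ is an agent $b>a$, then every agent blocked for $b$ in $\Prof$ is blocked for $b$ in $\Prof'$.
\item[(ii)] If $B'_a=(x)$, and $a$ votes $y$ in $\pi(\Prof)$, then every vote that differs between $\pi(\Prof)$ and $\pi(\Prof')$ changes from $y$ to $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (ii) put $b=n+1$. In both cases $a$ receives her first entry in $\pi(\Prof')$. Call an agent $s<b$ \emph{affected} if $s=a$ or $\pi(\Prof')_s\ne\pi(\Prof)_s$. We show by induction on $s$ that every affected $s$ has two properties: $s\reach a$ in $\pi(\Prof')$ through agents not larger than $s$, and $a\reach s$ in $\pi(\Prof)$.

Agents smaller than $a$ are not affected, and the claim is trivial for $s=a$. Let $a<s<b$, and let $t$ be an agent listed in $B_s$. Follow $\pi(\Prof)$ from $t$ for as long as the current agent is smaller than $s$. If this walk meets no affected agent smaller than $s$, then it is the same in $\pi(\Prof')$, and $t$ is blocked for $s$ in both profiles or in neither. Otherwise let $u$ be the first such agent. In $\pi(\Prof')$ the walk arrives at $u$, continues to $a$ by induction, and stops at $b$ or at a direct vote. So $t$ is not blocked for $s$ in $\Prof'$.

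Consequently no entry of $B_s$ becomes blocked. If $s$ is affected, her new entry is thus an agent $t$ who is blocked for her in $\Prof$ but not in $\Prof'$. The walk from $t$ is then of the second kind. This gives $s\reach u\reach a$ in $\pi(\Prof')$ through agents not larger than $s$, and $a\reach u\reach s$ in $\pi(\Prof)$, completing the induction.

For (i), take a path of $\pi(\Prof)$ that ends at $b$ and otherwise visits agents smaller than $b$. Either it is still present in $\pi(\Prof')$, or from its first affected agent we can continue through smaller agents to $a$ and then to $b$.

For (ii), take an agent whose vote changes. Her path in $\pi(\Prof)$ must contain an affected agent. Let $u$ be the first one. Her old vote is the old vote of $u$, which is $y$ because $a\reach u$ in $\pi(\Prof)$. Her new vote is $x$ because $u\reach a$ in $\pi(\Prof')$.
\end{proof}

\subsection{Characterising the priority procedures}

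We now show that the cycles of length two determine the whole procedure. The difficulty is that strategyproofness controls only the entry of the agent who changes her ballot, while all other entries may change with it. We therefore cannot simplify a profile by deleting unused entries. Instead, we choose a counterexample in which as many agents as possible delegate to the offending agent, and we find one more who can be made to do so.

\begin{lemma}\label{lem:blocked}
Let $\U$ be pairwise independent, and name the agents so that $1\succ\dots\succ n$. For every profile $\Prof$ and agent $b$, no agent blocked for $b$ lies in $M_b(\Prof_{-b})$.
\end{lemma}
\begin{proof}
We argue by induction on $b$. Assume the claim for all agents $s<b$ and all profiles. Then $\U$ never gives such an agent a higher entry than $\pi$ does. If $\pi$ gives her an agent $t$, then either $\U$ gives her $t$ as well, or $t\reach s$ under $\U$ by \eqref{eq:po}. Hence, for every profile $\boldsymbol{C}$ and all agents $a,s,t$ with $s<b$ and $s\ne a$:
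\begin{equation}\label{eq:step}
\text{if $\pi(\boldsymbol{C})_s=t$ and $s\reach a$ in $\U(\boldsymbol{C})$, then $t\reach a$ in $\U(\boldsymbol{C})$.}
\end{equation}

Suppose that some $e\in M_b(\Prof_{-b})$ is blocked for $b$. Among all such choices of $\Prof_{-b}$ and $e$, take one that maximises the size of
\[
T=\{s<b\mid\text{the first entry of $B_s$ is $b$}\}.
\]
By Lemma~\ref{lem:order} no member of $T$ is in the menu of $b$, and in particular $e\notin T$. Let $B_b$ list the members of $T$ in any order, then $e$, and then $z$. Then $\U(\Prof)_b=e$, and by \eqref{eq:po} we have $s\reach b$ in $\U(\Prof)$ for every $s\in T$.

\emph{Step 1: finding an agent outside $T$.} Let $e=v_0,v_1,\dots,v_m=b$ be the path from $e$ to $b$ in $\pi(\Prof)$, so that $v_0,\dots,v_{m-1}<b$. The certificate $\U(\Prof)$ contains the arc from $b$ to $e$, so it cannot contain this whole path. Let $i$ be the first index with $\U(\Prof)_{v_i}\ne v_{i+1}$, and put $a=v_i$. Then $b\reach a$ in $\U(\Prof)$. As $a\ne b$ and there are no cycles, $a\notin T$. By the induction hypothesis, $a$ receives an entry below $v_{i+1}$. Therefore $v_{i+1}\notin M_a(\Prof_{-a})$.

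\emph{Step 2: $b$ is not in the menu of $a$.} If $v_{i+1}=b$, we have just shown this. Otherwise suppose that $b\in M_a(\Prof_{-a})$, and let $\boldsymbol{C}$ be obtained from $\Prof$ by giving $a$ the ballot $(v_{i+1}>b>z)$. Then $\U(\boldsymbol{C})_a=b$, and $v_{i+1}\reach a$ in $\U(\boldsymbol{C})$ by \eqref{eq:po}. The priority procedure still gives $v_{i+1}$ to $a$, so $\pi(\boldsymbol{C})=\pi(\Prof)$. Applying \eqref{eq:step} to $v_{i+1},\dots,v_{m-1}$ in turn, we obtain $b\reach a$ in $\U(\boldsymbol{C})$. Together with the arc from $a$ to $b$ this is a cycle. Hence $b\notin M_a(\Prof_{-a})$.

\emph{Step 3: enlarging $T$.} Let $\Prof'$ be obtained from $\Prof$ by giving $a$ the ballot $(b>z)$. By Step 2 she is overridden, so $b\reach a$ in $\U(\Prof')$ by \eqref{eq:po}. In particular, $b$ does not receive her backup vote. The members of $T$ still rank $b$ first, so by Lemma~\ref{lem:order} she does not receive any of them. She therefore receives $e$, and $e\in M_b(\Prof'_{-b})$. By Lemma~\ref{lem:redirect}(i), $e$ is still blocked for $b$ in $\Prof'$. But in $\Prof'$ all members of $T\cup\{a\}$ rank $b$ first, contradicting the choice of $T$.
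\end{proof}

Lemmas~\ref{lem:order} and~\ref{lem:blocked} lead to the following characterisation.

\begin{theorem}\label{thm:liquid}
A deterministic procedure for $\Liq$ is strategyproof, Pareto optimal and pairwise independent if and only if it is a priority procedure.
\end{theorem}
\begin{proof}
A priority procedure is strategyproof and Pareto optimal by Proposition~\ref{prop:priority}. It is pairwise independent because the earlier agent of a mutual pair always wins.

Conversely, let $\U$ have the three properties, and let $\pi$ be the priority procedure for the order of Lemma~\ref{lem:order}. By Lemma~\ref{lem:blocked}, no agent receives a higher entry in $\U(\Prof)$ than in $\pi(\Prof)$. Since $\pi(\Prof)$ is consistent and does not dominate $\U(\Prof)$, the two are equal.
\end{proof}

\begin{remark}
The proof needs only one backup vote $z$. Theorem~\ref{thm:liquid} therefore also holds when every delegating agent must use abstention as her backup, as in the language $\Liq_*$ of \cite{cgn22}.
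\end{remark}

\section{Adding participation}\label{sec:participation}

\subsection{Consequences of cast-monotonicity}

Cast-monotonicity restricts both the language and the way in which cycles are broken. We begin with the language.

\begin{lemma}\label{lem:sections}
Let $F\in\Gamma$ have arity $r$, and let $n\ge r+1$. If some procedure is unanimous and cast-monotonic, then every section of $F$ is constant or the identity.
\end{lemma}
\begin{proof}
Suppose that $h$ is a non-constant section with $h(x)\ne x$ for some $x$. Using $r-1$ direct voters to fix the other arguments of $F$, let $B_a=(h(b)>x)$ and $B_b=(h(a)>x)$. All remaining agents vote directly. Every consistent certificate overrides $a$ or $b$, so one of them, say $a$, votes $x$ with positive probability. If $b$ switches to the direct vote $(x)$, the first entries become consistent. By unanimity $a$ then votes $h(x)\ne x$ for certain, contradicting cast-monotonicity.
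\end{proof}

\begin{lemma}\label{lem:identity}
Suppose that every section of $F\in\Gamma$ is constant or the identity. If $F$ is exhaustive, or if $|\Dom|\ge3$, then $F=id$.
\end{lemma}
\begin{proof}
If $F$ is exhaustive, all its sections are the identity. Its value then equals each of its arguments, so it has only one argument and $F=id$.

If $F$ is not exhaustive, take $g,\alpha,\alpha'$ from Lemma~\ref{lem:g}. Then $g(\alpha,\cdot)$ has a constant value $c$, and $g(\alpha',\cdot)$ is the identity. For each $y\ne c$, the section $g(\cdot,y)$ takes both values $c$ and $y$, so it is the identity. This gives $y=g(\alpha',y)=\alpha'$. Hence $\Dom=\{c,\alpha'\}$.
\end{proof}

\begin{lemma}\label{lem:independent}
A deterministic procedure for $\Liq$ that is strategyproof, Pareto optimal and cast-monotonic is pairwise independent.
\end{lemma}
\begin{proof}
Fix distinct alternatives $x$ and $y$. Take a profile in which $a$ and $b$ form a mutual pair, and say that $a$ wins. By Lemma~\ref{lem:pair} we may assume that $B_a=(b>y)$ and $B_b=(a>x)$, so that both agents vote $x$. Now replace the other ballots, one at a time, by the direct vote $(x)$. By cast-monotonicity both agents keep voting $x$. Thus $a$ keeps winning, for otherwise both would vote $y$. So the winner in the original profile is the agent who wins when all third parties vote directly for $x$. By Lemma~\ref{lem:pair}, this agent depends only on the pair $\{a,b\}$.
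\end{proof}

\subsection{The main characterisation}

We can now combine the preceding results.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language on a finite domain with at least two alternatives.
\begin{enumerate}
\item[(i)] If $\Gamma$ contains a function other than $id$, of arity $r$, and $n\ge r+2$, then no procedure, deterministic or randomised, is Pareto optimal, strategyproof and cast-monotonic.
\item[(ii)] If $\Gamma=\Liq$, then for every $n$ a deterministic procedure is Pareto optimal, strategyproof and cast-monotonic if and only if it is a priority procedure.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), suppose that such a procedure exists, and let $F\ne id$ be the function in question. It is exhaustive by Theorem~\ref{thm:languages}. Its sections are constant or the identity by Lemma~\ref{lem:sections}. Lemma~\ref{lem:identity} then gives $F=id$, a contradiction.

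For (ii), priority procedures have the three properties by Proposition~\ref{prop:priority} and Lemma~\ref{lem:redirect}(ii). The converse follows from Lemma~\ref{lem:independent} and Theorem~\ref{thm:liquid}.
\end{proof}

\begin{example}\label{ex:axioms}
None of the axioms can be dropped from part (ii).

Giving every agent her backup vote satisfies all of them except Pareto optimality.

Serving the agents by decreasing ballot length, with ties broken by name, is Pareto optimal. It is cast-monotonic by Lemma~\ref{lem:redirect}(ii), since the position of a direct voter in the order is irrelevant. It is manipulable as in Example~\ref{ex:padding}.

Finally, let $n=3$. Use the order $3,2,1$ if the first entry of agent $3$ is agent $2$, and the order $1,3,2$ otherwise. This is Pareto optimal. It is strategyproof, since only agent $3$ influences the order, and agent $2$ is available to her in both orders. Yet each agent is overridden on some profile, so it is not a priority procedure.
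\end{example}

\begin{remark}
By Lemma~\ref{lem:redirect}(ii), the procedures of Theorem~\ref{thm:main} have two further properties. If a delegating agent casts directly the vote that she would have been given, no vote changes. This is a form of copy-robustness \cite{bs15,brill22}. If she abstains instead, some votes equal to her former vote become abstentions and nothing else changes. Under a monotone rule, the direct voter who represented her cannot gain from this. That is guru-participation, which the four greedy procedures violate \cite{cgn22}.
\end{remark}

\subsection{Weakening Pareto optimality}

On binary issues, monotone delegations can be kept if we ask only for unanimity. Let $\Dom=\{0,1\}$ and let all functions in $\Gamma$ be monotone. A set $V$ of agents \emph{forces} an entry to $x$ if the entry takes the value $x$ whenever all members of $V$ vote $x$. In particular, every set forces the backup vote $x$ to $x$.

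For each $x\in\{0,1\}$, build a set $V_x$ by starting from the empty set and repeatedly adding an agent whose first entry is forced to $x$ by the current set. The result is the least set closed under this step. The sets $V_0$ and $V_1$ are disjoint, since the first agent to belong to both would have an entry forced to both values by two disjoint sets. The \emph{cautious procedure} gives each agent her first entry among those forced to $0$ by $V_0$ or to $1$ by $V_1$.

\begin{proposition}\label{prop:cautious}
For every monotone language on $\{0,1\}$, the cautious procedure returns a consistent certificate and is unanimous, strategyproof and cast-monotonic. It runs in polynomial time if the delegations can be evaluated in polynomial time.
\end{proposition}
\begin{proof}
For consistency, settle the members of $V_0$ and of $V_1$ in the order in which they were added, and then all other agents. By monotonicity, testing whether a set forces an entry takes one evaluation, which gives the running time.

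Suppose that the first entries are consistent, and take an ordering that shows this. By monotonicity, an entry that is determined to be $x$ is forced to $x$ by the earlier agents who vote $x$. By induction, each agent voting $x$ belongs to $V_x$. Everyone thus receives her first entry, which proves unanimity.

For strategyproofness, let $a$ be overridden. Then $a\notin V_0\cup V_1$, so these are the sets obtained when $a$ is never added. Suppose that she changes her ballot. If she is now added to the set for $x$, she receives her new first entry, which is forced to $x$ by a subset of $V_x$. If she is added to neither set, both sets are unchanged. Either way, she receives an entry forced to $0$ by $V_0$ or to $1$ by $V_1$. Her sincere ballot already gives her the best such entry.

Finally, let $a$ switch to the direct vote $(x)$. Then $V_x$ can only grow and $V_{1-x}$ can only shrink. If $b\ne a$ voted $x$ before, her entry is still forced to $x$, and none of her higher entries is forced to $1-x$. So she still votes $x$.
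\end{proof}

\begin{theorem}\label{thm:unanimous}
A language admits unanimity and cast-monotonicity if and only if it is $\Liq$, or the domain is binary and all its functions are monotone. In both cases the procedure can be chosen deterministic and strategyproof.
\end{theorem}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:sections} and~\ref{lem:identity}, since a Boolean function is monotone exactly when each of its sections is constant or the identity. Sufficiency follows from Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:cautious}.
\end{proof}

\begin{remark}
On the domain $\{0,1,*\}$ with abstentions, our axiom also covers direct votes for $*$, whereas the participation axiom of \cite{cgn22} does not. For delegations to a majority this makes no difference. The majority and relative majority rules of \cite{cgn22}, applied to two or more delegates, have a section $h$ with $h(0)=*$ and $h(1)=1$. The proof of Lemma~\ref{lem:sections} excludes them using only a direct vote for~$0$.
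\end{remark}

\subsection{Discussion}

Table~\ref{tab:summary} collects our classifications. They are the same for deterministic and for randomised procedures.

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
Axioms&$|\Dom|=2$&$|\Dom|\ge3$\\
\midrule
Pareto optimal, strategyproof&parities and their negations&exhaustive functions\\
unanimous, strategyproof, cast-monotonic&monotone functions&identity only\\
Pareto optimal, strategyproof, cast-monotonic&identity only&identity only\\
\bottomrule
\end{tabular}
\caption{The delegation functions allowed by each combination of axioms.}\label{tab:summary}
\end{table}

A platform that wants all three axioms should offer ranked single-agent delegations. It can run a priority procedure with a uniformly random order, which treats all agents alike and keeps the axioms, since they are preserved by taking mixtures. A platform that wants delegations to majorities on a binary issue must give up Pareto optimality or strategyproofness. The cautious procedure keeps both incentive axioms, but it can override many agents. Proposition~\ref{prop:price} shows that in the worst case this is true of every strategyproof procedure.

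As in \cite{cgn22}, we measure the satisfaction of a delegating agent by the entry that is used for her. A manipulation in this sense need not change her final vote, and Theorem~\ref{thm:languages} does not address agents who care only about that vote. The negative part of Theorem~\ref{thm:unanimous} does not use strategyproofness and is not subject to this limitation.

\section{Conclusion}\label{sec:conc}

We studied manipulation in smart voting over all finite domains and all languages that extend ranked liquid democracy. For large enough electorates, Pareto optimality, strategyproofness and cast-monotonicity single out liquid democracy among the languages, and the priority procedures among its deterministic procedures (Theorem~\ref{thm:main}). The first two axioms are compatible exactly when no delegation can be evaluated from an incomplete input (Theorem~\ref{thm:languages}). With unanimity in place of Pareto optimality, monotone delegations on binary issues are the only additional possibility (Theorem~\ref{thm:unanimous}).

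\paragraph{Future work.}
We have not described all randomised procedures for $\Liq$ that satisfy the three axioms. Nor have we described the strategyproof and Pareto optimal procedures that violate pairwise independence, of which Example~\ref{ex:axioms} gives one. It is also open whether Theorem~\ref{thm:liquid} extends to every exhaustive language. Finally, the proof of Lemma~\ref{lem:blocked} uses long ballots, while our impossibility proofs use at most two delegations per agent. It would be useful to know which further procedures appear when the length of the ballots is bounded.

\begin{thebibliography}{99}
\small

\bibitem{bp90} S.~Barber\`a and B.~Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7:31--38, 1990.

\bibitem{bs15} J.~Behrens and B.~Swierczek. Preferential delegation and the problem of negative voting weight. \emph{The Liquid Democracy Journal}, 3, 2015.

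\bibitem{bgl19} D.~Bloembergen, D.~Grossi and M.~Lackner. On rational delegations in liquid democracy. In \emph{Proceedings of AAAI}, 2019.

\bibitem{brill26} M.~Brill, R.~Colley, A.-M.~George, G.~Lisowski, G.~Papasotiropoulos and U.~Schmidt-Kraepelin. Cycles in liquid democracy: A game-theoretic justification. arXiv:2607.12610, 2026.

\bibitem{brill22} M.~Brill, T.~Delemazure, A.-M.~George, M.~Lackner and U.~Schmidt-Kraepelin. Liquid democracy with ranked delegations. In \emph{Proceedings of AAAI}, 2022. arXiv:2112.07509.

\bibitem{cgn20} R.~Colley, U.~Grandi and A.~Novaro. Smart voting. In \emph{Proceedings of IJCAI}, 2020.

\bibitem{cgn22} R.~Colley, U.~Grandi and A.~Novaro. Unravelling multi-agent ranked delegations. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022. arXiv:2111.13145.

\bibitem{egp19} B.~Escoffier, H.~Gilbert and A.~Pass-Lanneau. The convergence of iterative delegations in liquid democracy in a social network. In \emph{Proceedings of SAGT}, 2019.

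\bibitem{gibbard73} A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41:587--601, 1973.

\bibitem{gibbard77} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45:665--681, 1977.

\bibitem{kavitha20} T.~Kavitha, T.~Kir\'aly, J.~Matuschke, I.~Schlotter and U.~Schmidt-Kraepelin. Popular branchings and their dual certificates. In \emph{Proceedings of IPCO}, 2020.

\bibitem{kr20} G.~Kotsialou and L.~Riley. Incentivising participation in liquid democracy with breadth-first delegation. In \emph{Proceedings of AAMAS}, 2020.

\bibitem{papai00} S.~P\'apai. Strategyproof assignment by hierarchical exchange. \emph{Econometrica}, 68:1403--1433, 2000.

\bibitem{pu17} M.~Pycia and M.~U.~\"Unver. Incentive compatible allocation and exchange of discrete resources. \emph{Theoretical Economics}, 12:287--329, 2017.

\bibitem{rootahn} J.~Root and D.~S.~Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.

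\bibitem{satterthwaite75} M.~A.~Satterthwaite. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. \emph{Journal of Economic Theory}, 10:187--217, 1975.

\bibitem{svensson99} L.-G.~Svensson. Strategy-proof allocation of indivisible goods. \emph{Social Choice and Welfare}, 16:557--567, 1999.

\bibitem{tce24} G.~Tyrovolas, A.~Constantinescu and E.~Elkind. Unravelling expressive delegations: Complexity and normative analysis. In \emph{Proceedings of AAAI}, 2024. arXiv:2312.11932.

\bibitem{us23} M.~Utke and U.~Schmidt-Kraepelin. Anonymous and copy-robust delegations for liquid democracy. In \emph{Proceedings of NeurIPS}, 2023. arXiv:2307.01174.

\end{thebibliography}

\end{document}
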